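\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\ID}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\GES}{GES}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Sharp Limits on the Efficiency and Robustness of \\[8pt]
Fixed Moments for Pareto and Gamma Scale Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
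\end{center}

\vspace{5mm}

\begin{quote}
{\bf\em Abstract}.
Truncated, censored, and payment-type moments with fixed thresholds give
robust estimators of the tail index of a single-parameter Pareto
distribution, but their efficiency varies with the unknown index.
We determine how far this can be repaired by redesigning the moments.
We allow any Fisher consistent, differentiable function of $k$ sample
averages chosen in advance, and require a bounded influence function at each
parameter value. The supremum of the asymptotic efficiency that can be
guaranteed for all tail indices is $6/\pi^2\approx0.608$ for $k=1$,
$\pi/(16-4\pi)\approx0.915$ for $k=2$, and $1$ for $k\ge3$.
For a single truncated moment, with an arbitrary truncation set and moment
function, it is again $6/\pi^2$.
For a gamma scale model with known shape $a$, the supremum for $k$ averages
is the efficiency of the power moment of order $\min\{1,(k-1)a/2\}$, order
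zero meaning the logarithm. If a higher efficiency, still below one, is
required on a parameter range $[1,R]$, then the gross-error sensitivity must
grow as a power of $R$. We find the exact exponent for all $k$ and $a$.

\vspace{3mm}

{\bf\em Keywords \& Phrases}.
Claim Severity; Gross-error Sensitivity; Laguerre Polynomials; Lower Bounds;
Relative Efficiency; Truncated and Censored Moments.
\end{quote}

\section{Introduction}

A few unusual claims can move the maximum likelihood estimator (MLE) of a
severity model arbitrarily far. For the Pareto tail index, well-known remedies
include generalized medians \citep{BS00}, the probability integral transform
\citep{FTV06}, trimmed and winsorized moments \citep{BJZ09,ZBG18}, and optimal
bounded-influence $M$-estimators \citep{HRRS86}. All of them let the sample
decide which claims count as large. Deductibles and policy limits, in
contrast, are set before any claim is seen. With this in view, \citet{P21}
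introduced three methods with {\em fixed\/} thresholds: the methods of
truncated moments (MTuM), censored moments (MCM), and payment-type moments
(MTCM). A version for grouped data followed in \citet{P24}. Each of these
estimators needs at most two running totals of the data.

\citet{P21} proved that MCM is exactly as efficient as the trimmed mean at a
parameter value for which the thresholds match the trimming proportions.
He also observed that, once the thresholds are fixed, the efficiency of all
three methods is unstable in the parameter. It is natural to ask whether
better moment functions, better truncation sets, or a few more totals would
remove the instability. One unbounded average is fully efficient at every
parameter value, so any obstacle has to come from robustness.

Several works deal with related questions. The efficiency of a {\em given\/}
set of moments is classical \citep{H82}. \citet{L26} and \citet{C26} derive
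influence functions and gross-error sensitivities for estimators built from
bounded moments. \citet{JWY26} show that, on a compact parameter set, a
growing number of averages can recover the efficiency of the MLE. For one-bit
messages in a location model, \citet{KD22} show that non-adaptive schemes
cannot match adaptive ones uniformly in the parameter. To our knowledge, the
best guarantee available from a given number of robust averages has not been
found for the Pareto model.

Here we find it, for every number $k$ of averages and for every model that
reduces to a gamma distribution with known shape $a$. The answers are expressed
through the efficiency $\eta(\lambda)$ of the ordinary moment of order
$\lambda$. Robust estimators can guarantee any efficiency below
$\eta(\min\{1,(k-1)a/2\})$ and none above it. For $(k-1)a/2<\lambda<1$, the least
gross-error sensitivity compatible with efficiency $\eta(\lambda)$ on $[1,R]$ is
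\[
R^{\frac{2\lambda-(k-1)a}{2k}+o(1)},\qquad R\to\infty .
\]
For the Pareto model and $0<\lambda<1$, this quantity is of order $R$ for the
original three methods, of exact order $R^\lambda$ for the best truncated
moment, and bounded when three averages are allowed. The main tool is a growth
inequality for the determinant of the covariance matrix of the moments.

Section \ref{sec:fixed} treats general fixed moments in the gamma model.
Section \ref{sec:pareto} turns to the Pareto distribution and to truncated
moments. Section \ref{sec:num} gives numerical values, and Section
\ref{sec:concl} concludes. The two longest proofs are in Appendices
\ref{app:constr} and \ref{app:trunc}.

\section{Method of Fixed Moments}
\label{sec:fixed}

Let $G$ have the density $y^{a-1}e^{-y}/\Gamma(a)$, $y>0$, where $a>0$ is known.
We observe {\em i.i.d.} copies $X_1,\dots,X_n$ of $X=\theta G$, with $\theta>0$
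unknown. The logarithm of a log-gamma loss has this form, and $a=1$ gives the
Pareto I model. A Weibull loss with known shape also reduces to $a=1$, and a
lognormal loss with known median reduces to $a=1/2$. By a change of units,
every compact parameter range can be written as $[1,R]$.

The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $a$, $k$, and fixed exponents and tolerances, but not
on $R$, $\theta$, or the estimator.

\subsection{Definition}

\begin{defn}
\label{def:k}
Let $\Theta\subset(0,\infty)$ be a nondegenerate interval. Let
$h:(0,\infty)\to\R^k$ be a Borel function with $\E_\theta|h(X)|^2<\infty$ for
all $\theta>0$, and put $\mu(\theta):=\E_\theta h(X)$. A
{\em $k$-moment estimator on $\Theta$\/} is
\[
\widehat\theta=g\Big(\frac1n\sum_{i=1}^n h(X_i)\Big),
\]
where $g$ is a Borel function that, for each $\theta\in\Theta$, is
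differentiable at $\mu(\theta)$ and satisfies $g(\mu(\theta))=\theta$.
The functions $g$ and $h$ may depend on $\Theta$, but not on $n$ or the data.
\end{defn}

The influence function of $\widehat\theta$, divided by $\theta$, is
\[
\psi_\theta(x):=\theta^{-1}\,\nabla g(\mu(\theta))^{\top}\big(h(x)-\mu(\theta)\big),
\]
and the delta method gives
$\widehat\theta\sim\mathcal{AN}(\theta,\theta^2\,\E_\theta\psi_\theta^2/n)$.
Since $\theta\mu'(\theta)=\E[h(\theta G)(G-a)]$, differentiation of
$g(\mu(\theta))=\theta$ yields
\begin{equation}
\label{eq:norm}
\E\,\psi_\theta(\theta G)=0,\qquad \E\big[\psi_\theta(\theta G)(G-a)\big]=1 .
\end{equation}
The MLE has variance $\theta^2/(an)$. Hence the asymptotic relative efficiency
and the standardized gross-error sensitivity \citep{HRRS86} are
\[
\ARE(\theta)=\frac1{a\,\E_\theta\psi_\theta^2}
=\operatorname{Corr}^2\big(\psi_\theta(\theta G),G\big),
\qquad
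\GES(\theta):=\sup_{x>0}|\psi_\theta(x)|\ \ge\ a^{-1/2}.
\]
Neither changes if $1/\theta$ is estimated in place of $\theta$.

The benchmark is the power moment $h(x)=x^\lambda$, $0<\lambda\le1$. It is not
robust, and its efficiency is the constant
\begin{equation}
\label{eq:eta}
\eta(\lambda):=\operatorname{Corr}^2(G^\lambda,G)
=\frac{\lambda^2}{a}
\left(\frac{\Gamma(a)\Gamma(a+2\lambda)}{\Gamma(a+\lambda)^2}-1\right)^{-1}.
\end{equation}
We put $\eta(0):=\operatorname{Corr}^2(\log G,G)=1/(a\,(\log\Gamma)''(a))$.
Then $\eta$ is continuous on $[0,1]$, and $\eta(1)=1$.

\subsection{Growth of the Generalized Variance}

Let $\ell_m:=\binom{m+a-1}{m}^{-1/2}L_m^{(a-1)}$, $m\ge0$, be the normalized
Laguerre polynomials. They form a complete orthonormal system for the law of
$G$, with $\ell_0=1$ and $\ell_1(y)=(a-y)/\sqrt a$. The standard recurrences
\citep[Chapter V]{S75} give
\[
(y-a)\ell_m(y)-y\ell_m'(y)=m\,\ell_m(y)-\alpha_m\ell_{m+1}(y),
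\qquad \alpha_m:=\sqrt{(m+1)(m+a)} .
\]
For a function $f$ bounded in absolute value by a polynomial, put
$c_m(s):=\E[f(e^sG)\ell_m(G)]$. Substituting $x=e^sy$ and differentiating under
the integral sign, we obtain
\begin{equation}
\label{eq:ladder}
c_m'(s)=m\,c_m(s)-\alpha_m\,c_{m+1}(s).
\end{equation}
No smoothness of $f$ is needed for this.

\begin{lemma}
\label{lem:weights}
For $0<\lambda<1$ and $m\ge1$, define
\[
\beta_1:=1,\qquad
\beta_{m+1}:=\frac{m-\lambda}{\alpha_m}\,\beta_m,\qquad
T_m:=\sum_{j\ge m}\beta_j^2,\qquad
\kappa_m:=\frac{T_{m+1}}{(m-\lambda)\beta_m^2}.
\]
Then $0<\inf_m\kappa_m\le\sup_m\kappa_m<\infty$, and
\begin{equation}
\label{eq:kappa}
(1-\lambda)\kappa_1=\frac1{\eta(\lambda)}-1,
\qquad
(m-\lambda)\kappa_m-\frac{\alpha_{m-1}^2\kappa_{m-1}}{m-1-\lambda}=-1
\quad(m\ge2).
\end{equation}
Moreover, $\eta$ is strictly increasing on $[0,1]$.
\end{lemma}

\begin{proof}
For $f(x)=x^\lambda$ we have $c_m'=\lambda c_m$, so \eqref{eq:ladder} gives
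$c_m=\beta_mc_1$. By Parseval's identity, $T_1=1/\eta(\lambda)$. Each $\beta_m$
with $m\ge2$ is positive and strictly decreasing in $\lambda$, which proves
that $\eta$ is strictly increasing.

The first identity in \eqref{eq:kappa} is $T_2=T_1-1$. The left side of the
second equals $(T_{m+1}-T_m)/\beta_m^2=-1$.

Finally, $\beta_{m+1}^2/\beta_m^2=1-(1+a+2\lambda)/m+O(m^{-2})$. Thus
$\beta_m^2\sim Cm^{-1-a-2\lambda}$, and $\kappa_m\to1/(a+2\lambda)$.
\end{proof}

The next lemma is the main step. Its proof combines two familiar devices:
following a volume through the minors of a linear system, as for compound
matrices \citep{M90}, and completing squares around a known solution, as in
proofs of Hardy's inequality.

\begin{lemma}
\label{lem:growth}
Let $f_1,\dots,f_k$ be bounded Borel functions. Let $D(s)$ be the determinant
of the covariance matrix of $f_1(e^sG),\dots,f_k(e^sG)$, and let $r(s)$ be the
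largest squared correlation between $G$ and a linear combination of these
variables. Suppose that $0<\lambda<1$, $D(0)>0$, and
\[
r(s)\ge\eta(\lambda)\big(1-\varepsilon(s)\big),\qquad 0\le s\le L,
\]
for a continuous function $\varepsilon\ge0$. Then, with
$\rho:=2\lambda-(k-1)a$,
\[
D(L)\ \ge\ c\,\exp\Big(\rho L-C\int_0^L\varepsilon(s)\,ds\Big)\,D(0),
\]
where $c$ and $C$ depend only on $a$ and $\lambda$.
\end{lemma}

\begin{proof}
All the gamma laws are equivalent, so $D(s)>0$ for every $s$. Let
$c_m(s)\in\R^k$ be the vector of the $m$th coefficients of $f_1,\dots,f_k$.
The covariance matrix is $\Sigma=\sum_{m\ge1}c_mc_m^\top$.

For $I=(m_1,\dots,m_k)$, put $\omega_I:=\det(c_{m_1},\dots,c_{m_k})$ and
$|I|:=m_1+\dots+m_k$. Sums over $I$ run over $1\le m_1<\dots<m_k$. By the
Cauchy--Binet formula,
\[
\sum_I\omega_I^2=D,\qquad
\sum_{I:\,m_1\ge2}\omega_I^2=\det(\Sigma-c_1c_1^\top)
=D\,(1-c_1^\top\Sigma^{-1}c_1)=D\,(1-r).
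\]
Therefore $N:=\sum_{I:\,m_1=1}\omega_I^2$ equals $rD$.

Write $I+e_i$ for $I$ with its $i$th entry raised by one. Note that
$\omega_{I+e_i}=0$ if this makes two entries equal. By \eqref{eq:ladder},
\[
(\omega_I^2)'=\sum_{i=1}^k\big(2m_i\,\omega_I^2-2\alpha_{m_i}\omega_I\,\omega_{I+e_i}\big).
\]
We bound the cross term for the smallest index differently from the others:
\begin{align*}
2\alpha_{m_1}\omega_I\,\omega_{I+e_1}
&\le(m_1-\lambda)\,\omega_I^2+\frac{\alpha_{m_1}^2}{m_1-\lambda}\,\omega_{I+e_1}^2,\\
2\alpha_{m_i}\omega_I\,\omega_{I+e_i}
&\le(m_i+a)\,\omega_I^2+(m_i+1)\,\omega_{I+e_i}^2,\qquad i\ge2 .
\end{align*}
This gives
\begin{equation}
\label{eq:oneI}
(\omega_I^2)'-\rho\,\omega_I^2\ \ge\
\Big[(m_1-\lambda)\,\omega_I^2-\frac{\alpha_{m_1}^2}{m_1-\lambda}\,\omega_{I+e_1}^2\Big]
+\sum_{i=2}^k\Big[m_i\,\omega_I^2-(m_i+1)\,\omega_{I+e_i}^2\Big].
\end{equation}

Put $P:=\sum_I\kappa_{m_1}\omega_I^2$, and let $P_K$, $D_K$, $N_K$ be the partial
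sums of $P$, $D$, $N$ over $|I|\le K$. Multiply \eqref{eq:oneI} by $\kappa_{m_1}$
and add over $|I|\le K$. For $i\ge2$ and $|I|<K$, the negative term either
vanishes or cancels the positive term of $I+e_i$, which carries the same
weight. By \eqref{eq:kappa}, the first brackets give $\omega_I^2$, $|I|\le K$, the
coefficient $1/\eta(\lambda)-1$ if $m_1=1$, and $-1$ if $m_1\ge2$. Hence
\[
P_K'-\rho P_K\ \ge\ \frac{N_K}{\eta(\lambda)}-D_K-B_K,
\qquad B_K:=CK\sum_{|I|=K+1}\omega_I^2 .
\]

Let $\kappa_*:=\inf_m\kappa_m$ and
$\varphi(s):=\exp(-\rho s+\kappa_*^{-1}\int_0^s\varepsilon)$. Since
$P_K\ge\kappa_*D_K$,
\[
\varphi(L)P_K(L)-P_K(0)\ \ge\
\int_0^L\varphi\,\Big(\frac{N_K}{\eta(\lambda)}-(1-\varepsilon)D_K-B_K\Big)\,ds .
\]
The function $D$ is bounded, so
$\sum_KK^{-1}\int_0^LB_K\le C\int_0^LD<\infty$. Thus $\int_0^LB_K\to0$ along a
subsequence. Along that subsequence, dominated convergence gives
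\[
\varphi(L)P(L)-P(0)\ \ge\
\int_0^L\varphi\,\Big(\frac r{\eta(\lambda)}-1+\varepsilon\Big)D\,ds\ \ge\ 0 .
\]
The lemma follows because $\kappa_*D\le P\le(\sup_m\kappa_m)D$.
\end{proof}

\begin{note}
The exponent $\rho$ has a simple reading. Efficiency $\eta(\lambda)$ forces the
variance in one direction to grow like $\theta^{2\lambda}$. The variance in
each of the other $k-1$ directions can shrink at most like $\theta^{-a}$, the
order of the probability of a fixed bounded layer. The directions may change
with $\theta$, which is why we follow the determinant. \qed
\end{note}

\subsection{Limits of Efficiency and Robustness}

The following constructions show that Lemma \ref{lem:growth} describes the only
obstacle. For $k\ge2$, we cut the half-line at geometrically spaced thresholds
and assign truncated power moments to the $k$ averages in rotation.

\begin{prop}
\label{prop:constr}
Let $\epsilon>0$ and $0\le\gamma<1$. Suppose that either $k=1$ and
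$\lambda=\gamma$, or
\begin{equation}
\label{eq:cond}
k\ge2\quad\mbox{and}\quad\gamma<\lambda<\min\{1,\ k\gamma+(k-1)a/2\}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $\gamma=0$, there is a $k$-moment estimator on $(0,\infty)$ with bounded
$h$ and $\ARE(\theta)\ge\eta(\lambda)-\epsilon$ for all $\theta$. When $k\ge2$, it
also has $\sup_{\theta>0}\GES(\theta)<\infty$.
\item If $\gamma>0$, then for every $R>1$ there is a $k$-moment estimator on
$[1,R]$ with $\ARE(\theta)\ge\eta(\lambda)-\epsilon$ and
$\GES(\theta)\le CR^\gamma$ throughout $[1,R]$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:constr}.
\end{proof}

We can now state the two main results. Define
\[
\lambda_k:=\min\Big\{1,\frac{(k-1)a}2\Big\},
\qquad
\gamma_k(\lambda):=\frac{2\lambda-(k-1)a}{2k}.
\]

\begin{thm}
\label{thm:ceiling}
Let $a>0$ and $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If a $k$-moment estimator on $[1,\infty)$ has $\GES(\theta)<\infty$ for each
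$\theta\ge1$, then
\[
\inf_{\theta\ge1}\ARE(\theta)\le\eta(\lambda_k).
\]
\item For every $\epsilon>0$, some $k$-moment estimator on $(0,\infty)$ has
$\ARE(\theta)\ge\eta(\lambda_k)-\epsilon$ and $\GES(\theta)<\infty$ for all
$\theta$. When $k\ge2$, it can be chosen with $\sup_{\theta>0}\GES(\theta)<\infty$.
\end{enumerate}
In particular, such robust estimators can guarantee efficiencies arbitrarily
close to one if and only if $k\ge1+2/a$.
\end{thm}

\begin{proof}
(a) If the claim fails, then $\lambda_k<1$ and $\ARE\ge\eta(\lambda)$ on
$[1,\infty)$ for some $\lambda\in(\lambda_k,1)$. Identify functions whose
difference is constant almost everywhere. The functions $\psi_\theta$ then span
a space of dimension $k'$, with $1\le k'\le k$. Choose a basis
$f_1,\dots,f_{k'}$ among them.

These functions are bounded, so $D$ is bounded. Also $D(0)>0$ and
$r(s)\ge\ARE(e^s)$ for $s\ge0$. Since $2\lambda-(k'-1)a>0$, Lemma
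\ref{lem:growth} with $\varepsilon=0$ gives $D(L)\to\infty$, a contradiction.

(b) Apply Proposition \ref{prop:constr}(a), with $\lambda=0$ if $k=1$ and with
$\lambda$ slightly below $\lambda_k$ if $k\ge2$.
\end{proof}

On a bounded range these limits can be exceeded, at a cost in robustness. Let
$S_k(\lambda,R)$ be the infimum of $\sup_{1\le\theta\le R}\GES(\theta)$ over all
$k$-moment estimators on $[1,R]$ whose efficiency is at least $\eta(\lambda)$
throughout $[1,R]$.

\begin{thm}
\label{thm:exponent}
Let $a>0$, $k\ge1$, and $\lambda_k<\lambda<1$. There is a constant $c>0$, and for
each $\epsilon>0$ a constant $C_\epsilon$, such that
\[
c\,R^{\gamma_k(\lambda)}\ \le\ S_k(\lambda,R)\ \le\ C_\epsilon\,R^{\gamma_k(\lambda)+\epsilon}
\qquad\mbox{for all }R>1 .
\]
\end{thm}

\begin{proof}
For the upper bound we may take $\epsilon$ small. Put
$\gamma:=\gamma_k(\lambda)+\epsilon$, so that
$k\gamma+(k-1)a/2=\lambda+k\epsilon$. Proposition \ref{prop:constr}(b) then
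applies with some $\lambda'>\lambda$ in place of $\lambda$, and we use it with
the tolerance $\eta(\lambda')-\eta(\lambda)$.

For the lower bound, take an estimator with $\ARE\ge\eta(\lambda)$ and
$\GES\le S<\infty$ on $[1,R]$. Modulo constants, the $\psi_\theta$ form a bounded
spanning set of a space of dimension $k'$, with $1\le k'\le k$. Choose $k'$ of
them, $\phi_1,\dots,\phi_{k'}$, whose determinant in a fixed basis is, in absolute
value, at least half the supremum over all such choices. By Cramer's rule,
\[
\psi_\theta=\mbox{constant}+\sum_jb_j(\theta)\,\phi_j\quad\mbox{a.e.},
\qquad|b_j(\theta)|\le2 .
\]

The covariance determinant of the $\phi_j$ may be very small at $\theta=1$, so we
perturb them. Fix bounded functions $\chi_1,\dots,\chi_{k'}$ that vanish on
$(1,\infty)$ and satisfy $\E[\chi_j(G)\ell_m(G)]=\ID\{j=m\}$ for
$1\le j,m\le k'$. They exist because the $\ell_m$ are linearly independent on
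$(0,1)$. Put $f_j:=\phi_j+t\chi_j$. The minor $\omega_{(1,\dots,k')}(0)$ of these
functions is a monic polynomial of degree $k'$ in $t$. By Chebyshev's bound, its
absolute value is at least $4^{-k'}$ for some $t\in[0,1]$. For that $t$ we have
$D(0)\ge16^{-k'}$.

Since $\PP_\theta(X\le1)\le C\theta^{-a}$, the function
$t\sum_jb_j(\theta)\chi_j$ has norm at most $\xi:=C\theta^{-a/2}$ in
$L^2(\PP_\theta)$. Applying \eqref{eq:norm} to the combination
$\sum_jb_j(\theta)f_j$, we get
\[
r(\log\theta)\ \ge\
\left(\frac{(a^{-1/2}-\xi)_+}{(a\,\eta(\lambda))^{-1/2}+\xi}\right)^2
\ \ge\ \eta(\lambda)\,\big(1-4\sqrt a\,\xi\big).
\]
So Lemma \ref{lem:growth} applies with $L=\log R$ and the integrable function
$\varepsilon(s)=Ce^{-as/2}$. Together with Hadamard's inequality and
$S\ge a^{-1/2}$, it gives
\[
c\,R^{2\lambda-(k'-1)a}\ \le\ D(\log R)\ \le\ \prod_j\sup_x f_j(x)^2\ \le\ (CS)^{2k'} .
\]
Thus $S\ge cR^{\gamma_{k'}(\lambda)}$. Finally,
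$\gamma_k(\lambda)=(2\lambda+a)/(2k)-a/2$ decreases in $k$.
\end{proof}

\begin{note}
Efficiency and sensitivity are first-order quantities, computed at each
$\theta$ separately. The estimators of Proposition \ref{prop:constr} show that
the bounds are sharp in these terms. We make no claim about their breakdown
points, or that their normal approximation is uniform in $\theta$ or $R$. \qed
\end{note}

\section{Pareto I Distribution}
\label{sec:pareto}

If a loss $Y$ has survival function $(x_0/y)^\alpha$ for $y>x_0$, with $x_0$
known, then $X=\log(Y/x_0)$ follows the model of Section \ref{sec:fixed} with
$a=1$ and $\theta=1/\alpha$. We take $a=1$ throughout this section.

\subsection{One, Two, and Three Averages}

Here $\lambda_1=0$, $\lambda_2=1/2$, and $\lambda_3=1$. Since
$(\log\Gamma)''(1)=\pi^2/6$ and $\Gamma(3/2)^2=\pi/4$, the limits in Theorem
\ref{thm:ceiling} are
\[
\eta(0)=\frac6{\pi^2},\qquad
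\eta(1/2)=\frac{\pi}{16-4\pi},\qquad
\eta(1)=1 .
\]
The exponents in Theorem \ref{thm:exponent} are $\lambda$ for one average and
$(2\lambda-1)/4$ for two.

For comparison, MCM with thresholds at the true 5th and 95th percentiles has
efficiency $0.918$ \citep[Table 3.1]{P21}. This exceeds
$\pi/(16-4\pi)=0.9149\ldots$, so no two-moment estimator with bounded influence
functions can keep that efficiency for all tail indices. With three averages it
can be kept, and the sensitivity can be bounded uniformly.

\subsection{Truncated, Censored, and Payment-type Moments}

We now allow an arbitrary truncation set in the method of \citet{P21}.

\begin{defn}
Let $A\subset(0,\infty)$ be a Borel set of positive measure, and let $h$ be
real-valued and as in Definition \ref{def:k}. Suppose that
$\mu_A(\theta):=\E_\theta[h(X)\mid X\in A]$ has a nonzero derivative throughout
$\Theta$. The {\em truncated moment estimator\/} on $\Theta$ solves
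\[
\mu_A(\widehat\theta\,)=\frac{\sum_{i}h(X_i)\ID\{X_i\in A\}}{\sum_{i}\ID\{X_i\in A\}}
\]
in an open interval containing $\Theta$ on which $\mu_A'\ne0$. It is defined
arbitrarily when there is no solution.
\end{defn}

This is a two-moment estimator, and
\begin{equation}
\label{eq:psiA}
\psi_\theta(x)=\frac{\ID\{x\in A\}\,\big(h(x)-\mu_A(\theta)\big)}
{\PP_\theta(X\in A)\,\theta\mu_A'(\theta)} .
\end{equation}
For thresholds $0\le d<u\le\infty$, the three original methods are as follows.
\begin{center}
\begin{tabular}{lll}
MTuM: & $A=(d,u]$, & $h(x)=x$;\\
MCM: & $A=(0,\infty)$, & $h(x)=\min\{\max(d,x),u\}$;\\
MTCM: & $A=(d,\infty)$, & $h(x)=\min(x,u)$.
\end{tabular}
\end{center}

\begin{prop}
\label{prop:orig}
Suppose that MTuM, MCM, or MTCM, with any thresholds, has efficiency at least
$\eta_0>0$ at both $\theta=1$ and $\theta=R$. Then $\GES(1)\ge cR$, where $c$
depends only on $\eta_0$.
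\end{prop}

\begin{proof}
Suppose $\psi_\theta$ equals a constant $b$ outside a set of probability
$q\le3/4$. Then $b^2\le4\,\E_\theta\psi_\theta^2$. By \eqref{eq:norm}, H\"older's
inequality, and $\E(G-1)^4=9$,
\[
1=\E\big[(\psi_\theta(\theta G)-b)(G-1)\big]\le3\ARE(\theta)^{-1/2}(9q)^{1/4}.
\]
In all three methods, $\psi_\theta$ is constant on $(0,d]$ and constant on
$(u,\infty)$. Hence $\PP_1(X>d)\ge c$ and $\PP_R(X\le u)\ge c$, which means
$d\le C$ and $u\ge cR$.

At $\theta=1$, the denominator of \eqref{eq:psiA} is
$\PP_1(A)\Cov_1(h(X),X\mid A)$. As $h$ is $1$-Lipschitz, this is at most
$\PP_1(A)\Var_1(X\mid A)\le1$. So $\psi_1$ has slope at least one on $(d,u)$, and
$\GES(1)\ge\max\{1,(u-d)/2\}\ge cR$.
\end{proof}

For $\eta_0<1$, MCM with $d=0$ and $u$ a large multiple of $R$ attains the order
$R$ while keeping efficiency $\eta_0$ on $[1,R]$. The next theorem says how much
is gained by a free choice of $A$ and $h$. Its lower bound is stronger than the
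case $k=2$ of Theorem \ref{thm:exponent}. In effect, a second average that only
counts the retained claims does not help.

\begin{thm}
\label{thm:trunc}
Let $a=1$, $0<\lambda<1$, and $R>1$.
\begin{enumerate}[label=(\alph*)]
\item Every truncated moment estimator with $\ARE\ge\eta(\lambda)$ on $[1,R]$ has
$\GES(1)\ge cR^\lambda$.
\item There is a constant $K$, depending only on $\lambda$, such that the
censored moment
\[
A=(0,\infty),\qquad h(x)=\min(x,KR)^\lambda+R^{\lambda-1}\min(x,KR)
\]
has $\ARE\ge\eta(\lambda)$ and $\GES\le CR^\lambda$ on $[1,R]$.
\item Over all truncated moment estimators on $(0,\infty)$ with
$\GES(\theta)<\infty$ for each $\theta$, the supremum of
$\inf_{\theta>0}\ARE(\theta)$ is $6/\pi^2$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:trunc}.
\end{proof}

\section{Numerical Illustration}
\label{sec:num}

The efficiencies below are evaluations of \eqref{eq:eta}; no simulation is
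involved. Table \ref{tab:ceil} lists the limits of Theorem \ref{thm:ceiling}.
Smaller shapes need more averages, because a fixed layer loses its probability
more slowly as $\theta$ grows.

\begin{table}[ht]
\centering
\caption{Supremum $\eta(\lambda_k)$ of the efficiency that robust $k$-moment
estimators can guarantee for all $\theta$.}
\label{tab:ceil}
\medskip
\begin{tabular}{l|ccccc}
\hline
Model & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\
\hline\hline
Lognormal, known median ($a=1/2$) & .405 & .693 & .876 & .972 & 1\\
Pareto I ($a=1$) & .608 & .915 & 1 & 1 & 1\\
Log-gamma ($a=2$) & .775 & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:exp} compares four classes of estimators in the Pareto model.
At 95\% efficiency, redesigning the truncated moment lowers the exponent from
$1$ to $0.61$. Two freely chosen averages, which take no more storage than MTuM,
lower it to $0.055$. These are orders of growth in $R$, and they do not rank the
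methods on a narrow range.

\begin{table}[ht]
\centering
\caption{Order of the least worst-case sensitivity on $[1,R]$, as $R\to\infty$,
for Pareto I.}
\label{tab:exp}
\medskip
\begin{tabular}{cc|cccc}
\hline
$\lambda$ & $\eta(\lambda)$ & MTuM, MCM, MTCM & Any truncated moment & $k=2$ & $k=3$\\
\hline\hline
.26 & .800 & $R$ & $R^{.26}$ & bounded & bounded\\
.46 & .900 & $R$ & $R^{.46}$ & bounded & bounded\\
.61 & .950 & $R$ & $R^{.61}$ & $R^{.055+o(1)}$ & bounded\\
.82 & .990 & $R$ & $R^{.82}$ & $R^{.16+o(1)}$ & bounded\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:concl}

The instability noticed by \citet{P21} can be only partly removed with one
truncated moment. If its influence function is bounded, it cannot guarantee an
efficiency above $6/\pi^2$ for all Pareto tail indices. Fixing thresholds in
advance is not in itself the obstacle, since three fixed averages can guarantee
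any efficiency below one with uniformly bounded sensitivity.

Some questions remain. For $k\ge2$, Theorem \ref{thm:exponent} determines the
exponent but leaves a factor $R^{o(1)}$ open. We have assumed a known shape,
and the number of robust averages needed to estimate shape and scale together
is not settled here. It would also be useful to find three moments that perform
well at the sample sizes and parameter ranges met in practice.

\appendix

\section{Construction of the Moments}
\label{app:constr}

We prove Proposition \ref{prop:constr}, assuming without loss of generality that
$\epsilon<\eta(\lambda)$. For $k\ge2$, the moment function is the product of an
increasing weight and a function that is periodic in $\log x$. The periodic
factor supplies the efficiency, and the weight makes $\theta$ identifiable.
Periodic encodings are also used in distributed estimation, for example the Gray
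codes of \citet{CW24}. The last step below is the usual one-step correction
\citep[Section 5.7]{V98}, with the optimal weights of \citet{H82}.

\medskip\noindent
{\bf\em Step 1: The weight, and the case $k=1$.}
For $0<\delta<1$, define a bounded function $w$ and an interval $\mathcal T$ by
\begin{align*}
w(x)&:=1+\frac{\delta x^\delta}{1+x^\delta}, & \mathcal T&:=\R, &&\mbox{if }\gamma=0;\\
w(x)&:=\Big(\frac{x}{1+\delta x/R}\Big)^\gamma, & \mathcal T&:=(-\infty,\log 2R), &&\mbox{if }\gamma>0 .
\end{align*}
The function $\dot w(x):=xw'(x)$ is positive and bounded. As $\delta\to0$,
uniformly in $t\in\mathcal T$ and $R>1$,
\begin{equation}
\label{eq:w}
\frac{w(e^tG)}{w(e^t)}\to G^\gamma\ \mbox{ in }L^2,\qquad
\frac{\dot w(e^tG)}{\dot w(e^t)}\to G^\gamma\ \mbox{ in }L^2,\qquad
\frac{\dot w(e^t)}{w(e^t)}\to\gamma .
\end{equation}
Indeed, if $\gamma=0$, then $\log w$ and $\log\dot w$ are $\delta$-Lipschitz in
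$\log x$. The first two ratios then lie between $e^{-\delta|\log G|}$ and
$e^{\delta|\log G|}$, and the third is at most $\delta$. If $\gamma>0$, put
$b:=\delta e^t/R<2\delta$. The three ratios are
\[
G^\gamma\Big(\frac{1+b}{1+bG}\Big)^\gamma,\qquad
G^\gamma\Big(\frac{1+b}{1+bG}\Big)^{\gamma+1},\qquad
\frac\gamma{1+b}.
\]
In both cases dominated convergence gives \eqref{eq:w}. For fixed $\delta$, we
also have
\begin{equation}
\label{eq:supw}
\frac{\sup w}{w(\theta)}\le2\quad(\gamma=0,\ \theta>0),
\qquad
\frac{\sup w}{w(\theta)}\le\Big(\frac{2R}\delta\Big)^\gamma\quad(\gamma>0,\ \theta\ge1).
\end{equation}

For $k=1$, take $h=w$ and $g=\mu^{-1}$, noting that $\mu'>0$. If $\gamma>0$ and
$\delta$ is small, then \eqref{eq:w} gives $\ARE\ge\eta(\gamma)-\epsilon$ and
$\theta\mu'(\theta)\ge c\,w(\theta)$ on $[1,R]$. By \eqref{eq:supw},
$\GES\le CR^\gamma$. If $\gamma=0$, the Lipschitz bound gives
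\[
\frac{w(\theta G)-w(\theta)}{\dot w(\theta)}
=\int_0^{\log G}\frac{\dot w(\theta e^t)}{\dot w(\theta)}\,dt\ \to\ \log G
\]
in $L^2$, uniformly in $\theta$. So $\ARE\to\eta(0)$ uniformly. This settles
$k=1$, and from now on we assume \eqref{eq:cond}.

\medskip\noindent
{\bf\em Step 2: The periodic factor.}
Let $v_0,\dots,v_{k-1}$ be the standard basis of $\R^k$, and extend it to all
integer indices by $v_{i+k}=-v_i$. For $M\ge4$ and $j\in\mathbb Z$, let
$B_j:=(M^{j-1},M^j]$ and
\[
f(x):=\sum_{i=j}^{j+k-1}\Big(\frac x{M^i}\Big)^{\lambda-\gamma}v_i,
\qquad x\in B_j .
\]
Each coordinate of $f$ is bounded by one in absolute value, and
$v_i^\top f(x)=(x/M^i)^{\lambda-\gamma}$ on $(M^{i-k},M^i]$. Moreover
$f(Mx)=Jf(x)$, where $J$ is the orthogonal map with $Jv_i=v_{i+1}$. Put
\[
Z(s):=G^\gamma f(e^sG).
\]
Then $Z(s+\log M)=JZ(s)$, and $Z$ has period $T:=2k\log M$.

We claim that, for all large $M$ and every $s$, the squared multiple correlation
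of $G$ with $Z(s)$ is at least $\eta(\lambda)-\epsilon/2$. By \eqref{eq:cond},
there is a $\nu>0$ with $(1+\nu)(a+2\lambda)<k(a+2\gamma)$. It suffices to treat
$\theta=e^s\in[M^{-1-\nu},M^{-\nu}]$. Consider
$\Phi:=\theta^{\gamma-\lambda}v_0^\top Z(s)$ on three ranges of $G$.
\begin{enumerate}[label=(\roman*)]
\item If $M^{-k}/\theta<G\le1/\theta$, then $\Phi=G^\lambda$.
\item If $G>1/\theta$, then $G>M^\nu$ and $|\Phi|\le G^\lambda$.
\item If $G\le M^{-k}/\theta$, then $|\Phi|$ and $G^\lambda$ are both at most
$\theta^{\gamma-\lambda}G^\gamma$, and
\[
\E\big[\theta^{2\gamma-2\lambda}G^{2\gamma};\,G\le M^{-k}/\theta\big]
\le C\,\theta^{-(a+2\lambda)}M^{-k(a+2\gamma)}
\le C\,M^{(1+\nu)(a+2\lambda)-k(a+2\gamma)},
\]
with $C$ independent of $M$.
\end{enumerate}
Thus $\Phi\to G^\lambda$ in $L^2$ as $M\to\infty$, uniformly over these $\theta$.
This proves the claim.

At $x=M^i$, the function $x^\gamma v_i^\top f(x)$ jumps while the other
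coordinates of $x^\gamma f(x)$ are continuous. Hence no nontrivial linear
combination of the coordinates is constant almost everywhere, and $\Cov Z(s)$ is
nonsingular. This matrix is continuous and periodic in $s$. So, for fixed $M$,
its least eigenvalue is bounded away from zero.

\medskip\noindent
{\bf\em Step 3: A plane projection of the mean winds once around the origin.}
In this step, $c$ and $C$ do not depend on $M$. Let $\zeta:=e^{\mathrm i\pi/k}$,
and define a real-linear map $\Lambda:\R^k\to\mathbb C$ by
\[
\Lambda v_i:=\zeta^i\Big/\sum_{l=0}^{k-1}\zeta^lM^{-(\lambda-\gamma)l}.
\]
This is consistent because $\zeta^k=-1$, and the denominator is nonzero because
its imaginary part is positive. Then
\[
F(x):=x^\gamma\Lambda f(x)=\zeta^jM^{\gamma j}(x/M^j)^\lambda,\qquad x\in B_j,
\]
and $|F(x)|\le x^\gamma$. Put
$z(s):=\Lambda\,\E Z(s)=e^{-\gamma s}\,\E_{e^s}F(X)$, so that
$z(s+\log M)=\zeta z(s)$. For complex numbers, write
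$[z_1,z_2]:=\operatorname{Im}(\overline{z_1}z_2)$.

Let $\theta=e^s\in[1,M]$ and $j\le2$. Let $q$ be a function with values in
$[0,1]$ that is at least $1/2$ on $(M^{j-2},2M^{j-2}]$. We claim that, for all
large $M$, uniformly in $\theta$, $j$, and $q$,
\begin{equation}
\label{eq:key}
\E_\theta\Big(q(X)\,[F(X),\zeta^j];\ X\le M^j\Big)
\ \ge\ c\,M^{\gamma(j-1)-\lambda}\,(M^{j-2}/\theta)^a .
\end{equation}
On $B_{j-l}$ we have $[F,\zeta^j]=|F|\sin(\pi l/k)$, which is nonnegative for
$0\le l\le k$. Because $M^{j-2}\le\theta$, the interval
$(M^{j-2},2M^{j-2}]\subset B_{j-1}$ has probability at least
$c(M^{j-2}/\theta)^a$. On it, $|F|\ge M^{\gamma(j-1)-\lambda}$. The blocks with
$l>k$ contribute at most $CM^{\gamma(j-k-1)}(M^{j-k-1}/\theta)^a$ in absolute
value. The ratio of this to the positive contribution is at most
$CM^{\lambda-k\gamma-(k-1)a}$, which tends to zero by \eqref{eq:cond}. This proves
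\eqref{eq:key}.

First take $j=2$ and $q=1$. The right side of \eqref{eq:key} is at least
$cM^{-1-a}$, while $\E_\theta(|F(X)|;X>M^2)=O(e^{-M/2})$. So, for large $M$,
\begin{equation}
\label{eq:half}
[z(s),\zeta^2]>0,\qquad0\le s\le\log M .
\end{equation}

Next, $z'(s)=\E\big((G-a-\gamma)\Lambda Z(s)\big)$. If $X'$ is an independent
copy of $X$, antisymmetry of the bracket gives
\[
\theta^{1+2\gamma}\,[z(s),z'(s)]
=\big[\E_\theta F(X'),\,\E_\theta XF(X)\big]
=\E_\theta\Big((X-X')\,[F(X'),F(X)];\ X'<X\Big).
\]
Condition on $X=x\in B_j$ with $j\le2$. The conditional expectation is
$x|F(x)|$ times the left side of \eqref{eq:key} for $q(x')=(1-x'/x)_+$, and is
therefore positive. The values $x\in(\theta,2\theta]\subset B_1\cup B_2$ alone
contribute at least $cM^{-C}$. The values $x>M^2$ contribute at most
$\E_\theta(X^{1+2\gamma};X>M^2)=O(e^{-M/2})$ in absolute value. Hence, for large
$M$, we have $[z,z']>0$ on $[0,\log M]$, and so on all of $\R$.

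It follows that $z$ never vanishes and that its argument is strictly increasing.
Over $[0,\log M]$, the argument gains an amount congruent to $\pi/k$ modulo
$2\pi$. By \eqref{eq:half} the gain is less than $\pi$, so it equals $\pi/k$.
Thus $z$ winds exactly once around the origin in each period $T$. We now fix $M$
large enough for Steps 2 and 3.

\medskip\noindent
{\bf\em Step 4: Identification.}
Take $h:=wf$, which is bounded. For $t\in\mathcal T$ and $s\in\R$, put
\[
y(t,s):=\E\big(w(e^tG)\,\Lambda f(e^sG)\big)
=\E_{e^s}\big(w(e^{t-s}X)\,\Lambda f(X)\big).
\]
This function is $T$-periodic in $s$, and
$\Lambda\mu(\theta)=y(\log\theta,\log\theta)$. The second expression shows that
$y$ is continuously differentiable, with
\[
\partial_ty=\E\big(\dot w(e^tG)\,\Lambda f(e^sG)\big),\qquad
\partial_sy=\E\big((G-a)\,w(e^tG)\,\Lambda f(e^sG)\big)-\partial_ty .
\]
By \eqref{eq:w}, as $\delta\to0$, uniformly in $t$, $s$, and $R$,
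\[
\frac{y}{w(e^t)}\to z(s),\qquad
\frac{\partial_ty}{\dot w(e^t)}\to z(s),\qquad
\frac{\partial_sy}{w(e^t)}\to z'(s).
\]
So, for small $\delta$, we have $[y,\partial_sy]>0$ and
$[\partial_ty,\partial_sy]>0$ everywhere, and each closed curve $y(t,\cdot)$ has
winding number one. Each curve therefore meets a given ray from the origin exactly
once, at a distance $\varrho(t)$. Implicit differentiation gives
\[
\frac{\varrho'(t)}{\varrho(t)}
=\frac{[\partial_ty,\partial_sy]}{[y,\partial_sy]}>0 .
\]
Thus $y$ is injective on $\mathcal T\times(\R/T\mathbb Z)$. Its Jacobian
$[\partial_ty,\partial_sy]$ does not vanish, so it is a diffeomorphism onto an
open subset of $\mathbb C$. Let $\tau$ be the first coordinate of its inverse.
Then $g_0(v):=\exp\tau(\Lambda v)$ is continuously differentiable on an open
subset of $\R^k$, and $g_0(\mu(\theta))=\theta$ whenever $\log\theta\in\mathcal T$.

\medskip\noindent
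{\bf\em Step 5: The estimator.}
Let $\Sigma(\theta):=\Cov_\theta h(X)$. By \eqref{eq:w},
$h(e^sG)/w(e^s)-Z(s)\to0$ in $L^2$, uniformly in $s\in\mathcal T$ and $R$. In view
of Step 2, we can fix a small $\delta$, independent of $R$, such that Step 4
applies and, for $\log\theta\in\mathcal T$,
\begin{equation}
\label{eq:Sigma}
\Sigma(\theta)\succeq c\,w(\theta)^2\,\mathrm{Id},
\qquad
\frac{\theta^2}a\,\mu'(\theta)^\top\Sigma(\theta)^{-1}\mu'(\theta)\ge\eta(\lambda)-\epsilon .
\end{equation}
The left side of the second inequality is the squared multiple correlation of
$G$ with $h(\theta G)$. Define the continuous vector function
$b:=\Sigma^{-1}\mu'/(\mu'^\top\Sigma^{-1}\mu')$ and
\[
g(v):=g_0(v)+b(g_0(v))^\top\big(v-\mu(g_0(v))\big),
\]
with $g:=1$ outside the domain of $g_0$. Since $b^\top\mu'=1$,
\[
g(\mu(\theta)+v)=\theta+b(\theta)^\top v+o(|v|),\qquad v\to0 .
\]
So $g$ and $h$ define a $k$-moment estimator with
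$\psi_\theta=\theta^{-1}b(\theta)^\top(h-\mu(\theta))$. Its efficiency is the
squared multiple correlation in \eqref{eq:Sigma}.

Finally, \eqref{eq:Sigma} gives
$c\,w(\theta)^2|b(\theta)|^2/\theta^2\le\E_\theta\psi_\theta^2\le C$. Since
$|h-\mu|\le2\sqrt k\,\sup w$, we get $\GES(\theta)\le C\sup w/w(\theta)$. Now
\eqref{eq:supw} completes the proof. \qed

\section{Proof of Theorem \ref{thm:trunc}}
\label{app:trunc}

Throughout, $a=1$ and $\eta:=\eta(\lambda)$.

\medskip\noindent
{\bf\em Proof of (a).}
Put $L:=\log R$, $p(s):=\PP_{e^s}(X\in A)$, $m(s):=\mu_A(e^s)$, and
$\Psi_s:=\psi_{e^s}(e^sG)$. The functions $p$ and $m$ are smooth. Changing the
sign of $h$ if necessary, we may assume that $m'>0$ on $[0,L]$. On this interval
$\E\Psi_s^2\le1/\eta$, and we define
\[
U(s):=\log p(s),\qquad V(s):=\log m'(s)-\lambda s .
\]
The main task is to show that $V(L)\ge V(0)-C$.

\smallskip
{\em Preliminary bounds.}
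The function $\psi_\theta$ vanishes outside $A$. So \eqref{eq:norm} and H\"older's
inequality give $1\le\eta^{-1/2}(9p)^{1/4}$, that is, $p\ge\eta^2/9$ on $[0,L]$.
Since $|p'|\le\E|G-1|\le1$, both $U$ and $U'$ are bounded by a constant. By
\eqref{eq:psiA}, for every real $t$,
\begin{equation}
\label{eq:shift}
\E_{e^t}\,\psi_{e^s}(X)=\frac{p(t)\,\big(m(t)-m(s)\big)}{p(s)\,m'(s)} .
\end{equation}
Differentiating twice in $t$ at $t=s$ gives
$\E[\Psi_s(G^2-3G+1)]=2U'(s)+V'(s)+\lambda$. By the Cauchy--Schwarz inequality,
$|V'|\le C$ on $[0,L]$. In particular, we may assume $L\ge1$ when proving
$V(L)\ge V(0)-C$.

\smallskip
{\em Comparison with the power moment.}
With $K_\lambda:=\lambda/\Gamma(1-\lambda)$, we have
$G^\lambda=K_\lambda\int_0^\infty(1-e^{-\xi G})\,\xi^{-1-\lambda}d\xi$. Fubini's
theorem gives
\begin{equation}
\label{eq:levy}
\E[\Psi_sG^\lambda]
=K_\lambda\int_0^\infty\E\big[\Psi_s(1-e^{-\xi G})\big]\,\xi^{-1-\lambda}\,d\xi .
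\end{equation}
Write $\tau:=\log(1+\xi)$. Since $\E\Psi_s=0$, the expectation inside the integral
equals $-e^{-\tau}\,\E_{e^{s-\tau}}\psi_{e^s}(X)$. For $\tau\le s$, formula
\eqref{eq:shift} turns this into
\[
e^{-\tau}\int_0^\tau e^{\Delta_s}\,e^{-\lambda\sigma}\,d\sigma,
\qquad
\Delta_s:=U(s-\tau)-U(s)+V(s-\sigma)-V(s).
\]
So the part of \eqref{eq:levy} with $\tau\le s$ is
$\int_{\{\tau\le s\}}e^{\Delta_s}dQ$, where
\[
dQ:=K_\lambda\,\xi^{-1-\lambda}e^{-\tau-\lambda\sigma}\,\ID\{0<\sigma<\tau\}\,d\sigma\,d\xi .
\]
The part with $\tau>s$ is bounded in absolute value by
\[
H(s):=K_\lambda\,\eta^{-1/2}\lambda^{-1}(e^s-1)^{-\lambda},
\]
which is integrable over $(0,\infty)$ because $0<\lambda<1$.

The same computation applies to $A=(0,\infty)$ and $h(x)=x^\lambda$. In that case
it is valid for all $\tau$, with $\Delta_s\equiv0$. Also, $\Psi_s$ is then a
positive multiple of $G^\lambda-\E G^\lambda$ with variance $1/\eta$. Therefore
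$Q$ has total mass $(\Var(G^\lambda)/\eta)^{1/2}$, and $Q\{\tau>s\}\le H(s)$.

For the given estimator, the Cauchy--Schwarz inequality shows that
$\E[\Psi_sG^\lambda]$ is at most this total mass. Using $\Delta\le e^\Delta-1$, we
obtain
\[
\int_{\{\tau\le s\}}\Delta_s\,dQ
\ \le\ \int_{\{\tau\le s\}}(e^{\Delta_s}-1)\,dQ\ \le\ 2H(s),\qquad0<s\le L .
\]
Integration over $s$ gives
\begin{equation}
\label{eq:int}
\int_{\{\tau\le L\}}\Big(\int_\tau^L\Delta_s\,ds\Big)dQ\le C .
\end{equation}
The inner integral telescopes. By the bounds on $U$ and $V'$,
\[
\int_\tau^L\Delta_s\,ds
=\int_0^\tau U-\int_{L-\tau}^LU+\int_{\tau-\sigma}^\tau V-\int_{L-\sigma}^LV
\ \ge\ \sigma\big(V(0)-V(L)\big)-C(\tau+\tau^2).
\]
Now $\int(\tau+\tau^2)\,dQ<\infty$, and
$\int_{\{\tau\le L\}}\sigma\,dQ\ge\int_{\{\tau\le1\}}\sigma\,dQ>0$. So
\eqref{eq:int} yields $V(0)-V(L)\le C$, that is,
\[
m'(L)\ge c\,R^\lambda\,m'(0).
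\]

\smallskip
{\em Conclusion.}
The number $m(L)$ is an average of values of $h$ on $A$. Hence
\begin{align*}
p(L)\,m'(L)
&=\E\big[\ID\{RG\in A\}\,(h(RG)-m(L))\,(G-1)\big]\\
&\le\sup_A|h-m(L)|
\ \le\ 2\sup_A|h-m(0)|
\ =\ 2\,p(0)\,m'(0)\GES(1).
\end{align*}
Since $p(L)\ge\eta^2/9$ and $p(0)\le1$, it follows that $\GES(1)\ge cR^\lambda$.

\medskip\noindent
{\bf\em Proof of (b).}
The function $h$ is nondecreasing and not constant, so $\mu'>0$. For
$1\le\theta\le R$, put $t:=(\theta/R)^{1-\lambda}\in(0,1]$ and $u:=KR/\theta$, with
$K\ge1$. Then
\[
\theta^{-\lambda}h(\theta G)=\min(G,u)^\lambda+t\min(G,u).
\]
Write $G^\lambda=bG+W$, where $b:=\Cov(G^\lambda,G)>0$. The variable $W$ is
uncorrelated with $G$, and $\Var W>0$. Hence
\[
\operatorname{Corr}^2(G^\lambda+tG,\,G)=\frac{(b+t)^2}{(b+t)^2+\Var W}\ \ge\ \eta+ct,
\]
because the middle expression equals $\eta$ at $t=0$ and has a positive derivative
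on $[0,1]$.

Censoring at $u$ changes $G^\lambda+tG$ by at most $2G\,\ID\{G>u\}$, whose $L^2$
norm is at most $C/u\le Ct/K$. The standard deviation of $G^\lambda+tG$ is at
least $b$. So, for large $K$, the squared correlation changes by at most $Ct/K$,
with $C$ independent of $K$. For a large enough $K$, we thus have
$\ARE(\theta)\ge\eta$ and
$\theta\mu'(\theta)=\Cov(h(\theta G),G)\ge b\,\theta^\lambda/2$ on $[1,R]$. As
$0\le h\le2KR^\lambda$, we conclude that $\GES(\theta)\le4KR^\lambda/b$.

\medskip\noindent
{\bf\em Proof of (c).}
Suppose that $\inf_\theta\ARE(\theta)>6/\pi^2=\eta(0)$. Then part (a) applies with
a single $\lambda>0$ and every $R$, which forces $\GES(1)=\infty$. Conversely, the
estimators of Step 1 in Appendix \ref{app:constr}, with $\gamma=0$, are truncated
moment estimators with $A=(0,\infty)$ and bounded $h$. Their efficiencies tend to
$6/\pi^2$ uniformly in $\theta$. \qed

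\end{document}
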